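# Well-foundedness and Expressive Completeness of Existential Rules over Minimal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A database together with a set of existential rules is well-founded if each of its models contains a minimal one. Under this hypothesis, conjunctive queries can be answered from minimal models alone. We ask how hard the hypothesis is to recognize, and what rules express over minimal models when it is dropped. We prove that well-foundedness is $\Pi^1_3$-complete, already for guarded tuple-generating dependencies (TGDs) and a fixed database. For one such rule set, it is equivalent to the statement that every real is constructible. We also prove that, for disjoint data and query schemas and databases with at least one constant, TGDs over minimal models capture exactly the $\Pi^1_2$ ontologies closed under query conjunction, query implication and constant renaming. These ontologies need not be monotone, and disjunction and equality add no power. For constant-free queries, guarded TGDs with one transitivity rule suffice.

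## 1 Introduction

In Ontology-based Conjunctive Query Answering (OCQA), a query $q$ follows from a database $D$ and a rule set $\Sigma$ if it holds in every model of $D\cup\Sigma$. Zhang, Zhang and You [2016] identify an ontology with the set of all such pairs $(D,q)$. They show that disjunctive embedded dependencies (DEDs) capture the recursively enumerable OCQA ontologies, and that both disjunction and equality are needed for this.

Their proof describes a rule set through its minimal models. This is justified by a modular lemma, which assumes that the rule set is *well-founded*: every model contains a minimal one. Since conjunctive queries are preserved when facts are added, the other models can then be ignored. Two questions arise. Which rule sets are well-founded? And which ontologies are obtained if queries are answered over minimal models without this assumption? The second question also matters in nonmonotonic reasoning, where minimal models are the intended ones.

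One might expect little to change, because neither the rules nor the queries contain negation. Entailment over minimal models even lies between classical entailment and entailment over finite models, which are recursively enumerable and co-recursively enumerable, respectively. For guarded TGDs the three coincide.

We answer both questions exactly. Firstly, we show that TGDs over minimal models capture the $\Pi^1_2$ ontologies closed under query conjunction, query implication and constant renaming (Theorem 6). Here the data and query schemas are disjoint, and databases mention at least one constant. Monotonicity disappears, and so does the gap between DEDs and TGDs. For constant-free queries, one transitivity rule takes guarded TGDs from decidability to this full power. Secondly, we show that well-foundedness is $\Pi^1_3$-complete even for guarded TGDs without transitivity (Theorem 8). In particular, if ZFC is consistent, it does not decide the well-foundedness of a certain finite guarded set. The results are stated in Sections 3 and 4 and proved in Sections 5 and 6.

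## 2 Preliminaries

**Instances, queries and rules.** Schemas are finite and may contain nullary symbols. We identify the constants with the natural numbers. An *instance* $I$ is a set of facts, and a *database* is a finite instance. We write $adom(I)$ for the set of constants in $I$, and $I|_{\mathcal R}$ for its facts over a schema $\mathcal R$. A *BCQ* is an existentially closed, nonempty conjunction of relation atoms. It is *over* a set $C$ if its constants lie in $C$.

A *DED* is a constant-free, universally closed implication $\varphi(\vec x,\vec y)\to\bigvee_i\exists\vec z_i\,\psi_i(\vec x,\vec z_i)$. Its *body* $\varphi$ is a nonempty conjunction of relation atoms containing all of $\vec x$. Each $\psi_i$ in its *head* is a conjunction of relation atoms and equalities. A *TGD* has one disjunct and no equality. It is *full* if it has no existential variable, and *guarded* if one body atom contains all body variables.

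**Minimal models.** For an instance $D$, a *model* of $D\cup\Sigma$ is an instance that includes $D$ and satisfies $\Sigma$. A *submodel* is a subset that is again a model. A model is *minimal* if it has no proper submodel, and $D\cup\Sigma$ is *well-founded* if every model has a minimal submodel. We write $D\cup\Sigma\models_{\min}q$ if $q$ holds in all minimal models. Admitting uncountably many constants would change nothing, since every model of a database and a finite DED set has a countable submodel.

A *choice rule* is a TGD $\varphi(\vec x,\vec y)\to\exists\vec z\,W(\vec x,\vec z)$. A *demand* in $I$ is a pair $(W,\vec a)$ with $I\models\exists\vec y\,\varphi(\vec a,\vec y)$, and its *witnesses* are the facts $W(\vec a,\vec b)$. A set of full TGDs and choice rules is *plain* if the head symbol of each choice rule occurs in no other head. The three lemmas of this section are routine and are proved in the appendix.

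**Lemma 1.** *Let $\Sigma$ be plain, and let $D$ contain no head symbol of a choice rule. For a function $s$ assigning a witness to every pair $(W,\vec a)$, let $I_s$ be the least instance that includes $D$, is closed under the full rules, and contains the assigned witness of each of its demands. Then $D\cup\Sigma$ is well-founded, and its minimal models are exactly the instances $I_s$.*

The next lemma is a splitting property in the style of [Lifschitz and Turner, 1994]. It needs no well-foundedness.

**Lemma 2.** *Let $\Sigma,\Gamma$ be sets of TGDs, and let $\mathcal R$ contain all symbols of $D\cup\Sigma$ and no head symbol of $\Gamma$.*

1. *If $J$ is a model of $D\cup\Sigma\cup\Gamma$ and $K\subseteq J|_{\mathcal R}$ is a model of $D\cup\Sigma$, then $K\cup(J\setminus J|_{\mathcal R})$ is a submodel of $J$.*
2. *$I$ is a minimal model of $D\cup\Sigma\cup\Gamma$ iff $I|_{\mathcal R}$ is a minimal model of $D\cup\Sigma$ and $I$ is a minimal model of $I|_{\mathcal R}\cup\Gamma$.*

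**Second-order sentences.** A $\Sigma^1_n$ (resp., $\Pi^1_n$) formula consists of $n$ alternating blocks of relation quantifiers, the first existential (resp., universal), followed by a first-order formula. A property of numbers and relations on $\mathbb N$ is $\Sigma^1_n$ (resp., $\Pi^1_n$) if such a formula defines it in $(\mathbb N,+,\times)$ without set parameters. Finite objects are coded by numbers. These classes are closed under conjunction, disjunction and number quantification, and one set variable per block suffices [Rogers, 1967]. Let $\mathrm{Std}$ be the second-order Peano axioms, written as a $\Pi^1_1$ sentence over ternary symbols $\mathsf{Add},\mathsf{Mul}$. Its models are the isomorphic copies of $(\mathbb N,+,\times)$.

**Lemma 3.** *From a $\Sigma^1_2$ sentence over a schema $\mathcal S$ one can compute a sentence, equivalent on all nonempty structures, of the form*

$$\exists\vec g\ \forall\vec f\ \exists x_1\cdots x_k\ \textstyle\bigvee_l\gamma_l. \tag{1}$$

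*Here $\vec g,\vec f$ are function variables of arity less than $k$, and $k$ is at least $2$ and at least every arity in $\mathcal S$. Each $\gamma_l$ is a conjunction of function-free literals over $\mathcal S\cup\{=\}$ and equations $h(x_{j_1},\dots,x_{j_r})=x_j$ with $h$ in $\vec g\vec f$. For a $\Pi^1_1$ sentence, $\vec g$ is empty.*

## 3 Ontologies over minimal models

### 3.1 Some general properties

**Proposition 4.** *Let $D$ be a database, $\Sigma$ a finite set of DEDs, and $q$ a BCQ.*

1. *If $D\cup\Sigma\models q$ then $D\cup\Sigma\models_{\min}q$. The converse holds if $D\cup\Sigma$ is well-founded.*
2. *If $D\cup\Sigma\models_{\min}q$ then $q$ holds in all finite models of $D\cup\Sigma$.*

*Proof.* BCQs are preserved under supersets, and every finite model has a minimal submodel. □

For guarded TGDs, a BCQ true in all finite models is true in all models [Bárány *et al.*, 2014]. So $\models_{\min}$ and $\models$ coincide for them.

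One transitivity rule changes this. The following set $\Sigma_{req}$ adapts the classical example of a successor chain with no minimal model [Davis, 1980; Etherington *et al.*, 1985]. We add a switch $\mathsf{Sat}$ that anchors the chain.

$$\begin{aligned}
&\mathsf U(x)\to\exists y\,\mathsf B(y) && \mathsf B(x)\to\exists y\,\mathsf{Link}(x,y)\\
&\mathsf{Link}(x,y)\to\mathsf B(y)\wedge\mathsf{LT}(x,y)\quad && \mathsf{LT}(x,y),\mathsf{LT}(y,z)\to\mathsf{LT}(x,z)\\
&\mathsf{Sat}\to\exists x\,\mathsf{Anchor}(x) && \mathsf{Anchor}(x)\to\mathsf B(x)\\
&\mathsf{LT}(x,x)\to\mathsf{Undesired}
\end{aligned}$$

**Proposition 5.** *Let $M$ be an instance with a $\mathsf U$-fact and without head symbols of $\Sigma_{req}$. Then $M\cup\Sigma_{req}$ has a minimal model without $\mathsf{Undesired}$ iff $\mathsf{Sat}\in M$.*

*Proof.* Suppose $\mathsf{Sat}\in M$. Add $\mathsf{Anchor}(0)$, the facts $\mathsf B(n)$ and $\mathsf{Link}(n,n+1)$ for all $n$, and $\mathsf{LT}(m,n)$ for all $m<n$. This is a model. A submodel must contain $\mathsf{Anchor}(0)$, and then all the added facts by induction.

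Suppose $\mathsf{Sat}\notin M$, and let $N$ be a model without $\mathsf{Undesired}$. Take $\mathsf B(b)\in N$ and let $Z=\{c:\mathsf{LT}(b,c)\in N\}$. The set $Z$ omits $b$, is closed under $\mathsf{Link}$-successors, and contains a successor of $b$, which satisfies $\mathsf B$. Delete all $\mathsf{Anchor}$-facts, and all $\mathsf B$-, $\mathsf{Link}$- and $\mathsf{LT}$-facts that mention an element outside $Z$. The result is a submodel without $\mathsf B(b)$. □

**Example 1.** Over minimal models of $\Sigma_{req}$, the database $\{\mathsf U(a)\}$ entails $\mathsf{Undesired}$, while $\{\mathsf U(a),\mathsf{Sat}\}$ does not. Thus TGDs can test for the absence of a fact.

### 3.2 A semantic definition

Fix disjoint schemas $\mathcal D$ and $\mathcal Q$. A pair $(D,q)$ is *admissible* if $D$ is a $\mathcal D$-database with $adom(D)\neq\emptyset$ and $q$ is a $\mathcal Q$-BCQ over $adom(D)$.

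**Definition 1.** A *generic ontology* over $(\mathcal D,\mathcal Q)$ is a set $O$ of admissible pairs such that:

1. if $(D,q),(D,q')\in O$ then $(D,q\wedge q')\in O$;
2. if $(D,q)\in O$, $q\models q'$ and $(D,q')$ is admissible, then $(D,q')\in O$;
3. if $(D,q)\in O$ and $\tau$ permutes the constants, then $(\tau D,\tau q)\in O$.

The first two conditions are from [Zhang *et al.*, 2016], and the third appears in [Zhang and Jiang, 2022]. Those papers also require closure under injective database homomorphisms. Example 1 forces us to drop it.

**Definition 2.** $Sem_{\min}(\Sigma,\mathcal D,\mathcal Q)$ is the set of admissible pairs $(D,q)$ with $D\cup\Sigma\models_{\min}q$. The set $\Sigma$ may use auxiliary symbols.

### 3.3 Expressive completeness

**Theorem 6.** *Let $\mathcal D,\mathcal Q$ be disjoint schemas and $O$ a set of admissible pairs. The following are equivalent:*

1. *$O=Sem_{\min}(\Sigma,\mathcal D,\mathcal Q)$ for a finite set $\Sigma$ of TGDs;*
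2. *$O=Sem_{\min}(\Sigma,\mathcal D,\mathcal Q)$ for a finite set $\Sigma$ of DEDs;*
3. *$O$ is a $\Pi^1_2$ generic ontology.*

*If these hold, there is also a set $\Sigma$ of finitely many guarded TGDs and one transitivity rule such that $Sem_{\min}(\Sigma,\mathcal D,\mathcal Q)$ agrees with $O$ on all constant-free queries.*

The proof is in Section 5. The theorem shows that the separations in Propositions 9 and 10 of [Zhang *et al.*, 2016] vanish over minimal models. It also covers the $\Sigma^1_1$ domino ontology of their Proposition 5, which no first-order sentence defines classically.

**Corollary 7.** *Let $\mathscr C$ be an isomorphism-closed class of $\mathcal D$-databases with nonempty active domains. Then $\mathscr C$ is $\Pi^1_2$ iff there is a set $\Sigma$ of finitely many guarded TGDs and one transitivity rule such that, whenever $adom(D)\ne\emptyset$, we have $D\in\mathscr C$ iff $D\cup\Sigma\models_{\min}\mathsf{Goal}$.*

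*Proof.* Apply Theorem 6 with $\mathcal Q=\{\mathsf{Goal}\}$, for a fresh nullary symbol $\mathsf{Goal}$. □

## 4 Recognizing well-founded sets

By Proposition 4, a rule set that is well-founded on every database has only its classical answers. So all the additional power in Theorem 6 comes from failures of well-foundedness. Recognizing such failures is harder still.

**Theorem 8.** *Given a database $D$ and a finite set $\Sigma$ of DEDs, deciding whether $D\cup\Sigma$ is well-founded is $\Pi^1_3$-complete. More precisely, from each $\Pi^1_3$ sentence $\Theta$ of arithmetic one can compute a finite set $\Sigma_\Theta$ of guarded TGDs such that $\{\mathsf{Start}\}\cup\Sigma_\Theta$ is well-founded iff $\Theta$ is true.*

Here $\mathsf{Start}$ is a nullary fact. The proof is in Section 6.

**Corollary 9.** *There is a finite set $\Sigma$ of guarded TGDs for which ZFC proves that $\{\mathsf{Start}\}\cup\Sigma$ is well-founded iff every subset of $\mathbb N$ is constructible. If ZFC is consistent, it neither proves nor refutes this well-foundedness.*

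*Proof.* Provably in ZFC, constructibility of a subset of $\mathbb N$ is a $\Sigma^1_2$ property [Jech, 2003, Chapter 25]. So the statement is equivalent to a $\Pi^1_3$ sentence, and Theorem 8, whose proof is in ZFC, applies. The statement holds in $L$ and fails after adding a Cohen real. □

*Remark* 1. Query answers over minimal models are $\Pi^1_2$ statements, so forcing cannot change them, by Shoenfield's absoluteness theorem. It can change whether the hypothesis of the modular lemma holds.

## 5 Proof of the completeness theorem

The implication from 1 to 2 is trivial. For 2 to 3, the closure conditions are immediate. Moreover, $D\cup\Sigma\models_{\min}q$ says that for every instance $I$ there is an instance $J$ such that, if $I$ is a model falsifying $q$, then $J$ is a proper submodel of $I$. This is $\Pi^1_2$. For the remaining implication, fix a $\Pi^1_2$ generic ontology $O$, and write $O(D)=\{q:(D,q)\in O\}$.

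### 5.1 General idea of the proof

A minimal model will guess a structure, and its minimality will certify a $\Pi^1_1$ property of that structure. In this way it can verify $\Sigma^1_2$ statements such as $q\notin O(D)$. It cannot in general verify $q\in O(D)$. So we cannot output a copy of exactly the accepted queries, as in the universal model of [Zhang *et al.*, 2016].

Instead, each model verifies finitely many *rejected* queries and outputs every query that implies none of them. Call a $\mathcal Q$-instance $J$ *safe for $D$* if there is a finite set $P$ of BCQs over $adom(D)$ such that

- $P\cap O(D)=\emptyset$, and
- $J$ satisfies every BCQ over $adom(D)$ that implies no member of $P$.

The next proof uses the decomposition into prime queries from Proposition 11 of [Zhang *et al.*, 2016].

**Proposition 10.** *An admissible pair $(D,q)$ is in $O$ iff $q$ holds in all instances that are safe for $D$.*

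*Proof.* If $q\in O(D)$, then $q$ implies no BCQ over $adom(D)$ outside $O(D)$. So it holds in every safe instance.

Suppose $q\notin O(D)$, and let $C=adom(D)$. Let $P$ consist, up to renaming of variables, of the BCQs over $C$ that are outside $O(D)$ and have at most as many atoms as $q$. This set is finite. For each BCQ $r$ over $C$ that implies no member of $P$, make a copy of $r$ by replacing its variables with distinct constants outside $C$, used in no other copy. The union $J$ of these copies is safe for $D$.

Assume that an assignment $h$ matches $q$ in $J$. Obtain $q'$ from $q$ by substituting $h(x)$ for every variable $x$ with $h(x)\in C$. Then $q'\models q$, so $q'\notin O(D)$. Split $q'$ into connected components, two atoms being adjacent if they share a variable. By closure under conjunction, some component $p$ is outside $O(D)$, and hence in $P$.

If $p$ is a single ground atom, it lies in one copy. Otherwise every atom of $p$ has a variable, which $h$ maps outside $C$. By connectedness, $h$ again maps $p$ into one copy. The query $r$ of that copy implies $p$, a contradiction. □

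Let $\mathcal Q'$ contain a fresh copy $Q'$ of each $Q\in\mathcal Q$, and let $q'$ now denote the corresponding copy of a query $q$. Put $\mathcal S=\mathcal D\cup\mathcal Q'\cup\{\mathsf{Add},\mathsf{Mul},X\}$, with $X$ unary.

**Proposition 11.** *There is a $\Pi^1_1$ sentence $\Phi$ over $\mathcal S$, with only countably infinite models, such that an admissible pair $(D,q)$ is in $O$ iff $q'$ holds in every model of $\Phi$ whose $\mathcal D$-part is $D$.*

*Proof.* Consider the following property of relations on $\mathbb N$: the $\mathcal D$-part is a database with nonempty active domain, and the $\mathcal Q'$-part, read as a $\mathcal Q$-instance, is safe for it. The database and $P$ can be quantified as numbers. The first condition of safety is $\Sigma^1_2$, and the second is arithmetical. So the property is defined by a formula $\exists X\,\pi$ with $\pi$ in $\Pi^1_1$. Let $\Phi=\mathrm{Std}\wedge\pi$.

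Let $q\in O(D)$, and let $A\models\Phi$ have $\mathcal D$-part $D$. There is an isomorphism $\iota$ from $A$ onto an expansion of $(\mathbb N,+,\times)$, whose $\mathcal Q'$-part is safe for $\iota D$. The restriction of $\iota$ to $adom(D)$ extends to a permutation, so $\iota q\in O(\iota D)$. Proposition 10 gives $\iota A\models\iota q'$, and thus $A\models q'$.

If $q\notin O(D)$, Proposition 10 gives a safe instance falsifying $q$. Together with $D$, it expands to a model of $\Phi$ with domain $\mathbb N$. □

Write $\Phi$ in the form (1), with $\vec g$ empty.

### 5.2 Guessing a structure

This subsection applies to any schemas $\mathcal D\subseteq\mathcal S$ and any $k$ as in Lemma 3, and it is reused in Section 6.

For each $R\in\mathcal S\cup\{\mathsf{Eq}\}$, take fresh symbols $\overline R$ and $\mathsf{Cov}_R$ of the same arity. The *guessed* symbols are those of $\mathcal S\setminus\mathcal D$, all $\overline R$, and a $k$-ary symbol $\mathsf{Box}$. The set $\Sigma_{base}$ consists of

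$$\mathsf U(x)\to\exists y\,\mathsf{Succ}(x,y)\qquad \mathsf{Succ}(x,y)\to\mathsf U(y)\qquad \mathsf U(x)\to\mathsf{Eq}(x,x) \tag{2}$$

$$\mathsf U(x)\to\exists\vec y z\,\mathsf{Guess}_R(x,\vec y,z)\qquad \mathsf{Guess}_R(x,\vec y,x)\to R(\vec y) \tag{3}$$

$$R(\vec x)\to\mathsf U(x_j) \tag{4}$$

$$R(\vec x)\to\mathsf{Cov}_R(\vec x)\qquad \overline R(\vec x)\to\mathsf{Cov}_R(\vec x)\qquad R(\vec x),\overline R(\vec x)\to\mathsf{Clash} \tag{5}$$

$$\mathsf{Box}(\vec x),\ \textstyle\bigwedge_R\mathsf{Cov}_R(x_1,\dots,x_{ar(R)})\to\mathsf{All}(\vec x) \tag{6}$$

In (3), $R$ ranges over the guessed symbols. In (4), it ranges over these and $\mathcal D$, and $j$ over its positions. In (5) and (6), it ranges over $\mathcal S\cup\{\mathsf{Eq}\}$. The set is plain and guarded.

Let $D$ be a $\mathcal D$-database with $adom(D)\neq\emptyset$, and let $K$ be a minimal model of $D\cup\Sigma_{base}$. Write $U$ for the extension of $\mathsf U$. By Lemma 1, $K|_{\mathcal D}=D$, $\mathsf{Eq}$ is the identity on $U$, and $\mathsf{All}\subseteq U^k$. Let $A_K$ be the structure with domain $U$ and facts $K|_{\mathcal S}$.

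Call $K$ *exact* if $\mathsf{Clash}\notin K$ and $\mathsf{All}=U^k$. In that case each $\overline R$ is the complement of $R$ over $U$, by (5) and (6).

**Proposition 12.** *Every infinite $\mathcal S$-structure $A$ with domain included in $\mathbb N$ and $\mathcal D$-part $D$ equals $A_K$ for an exact $K$.*

*Proof.* List the domain without repetition as $a_0,a_1,\dots$, with $a_0\in adom(D)$. The intended extension of $\overline R$ is the complement of $R$, and that of $\mathsf{Box}$ is the set of all $k$-tuples. Enumerate the intended extension of each guessed symbol. Choose the witnesses $\mathsf{Succ}(a_n,a_{n+1})$ and $\mathsf{Guess}_R(a_n,\vec b,a_n)$, where $\vec b$ is the $n$-th tuple for $R$. If there is no such tuple, take any $\vec b$ and last argument $a_{n+1}$. Now apply Lemma 1. □

For each function variable $h$ of arity $r$, take a symbol $\mathsf F_h$ of arity $r+1$. Obtain $\gamma_l^*$ from $\gamma_l$ by replacing each equation $h(\vec x)=y$ with $\mathsf F_h(\vec x,y)$, each remaining $=$ with $\mathsf{Eq}$, and each $\neg R$ with $\overline R$. If $K$ is exact and each $\mathsf F_h$ is the graph of $h$, then $\gamma_l^*$ and $\gamma_l$ hold of the same tuples in $U^k$.

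### 5.3 Checking the sentence

We use the saturation technique of Eiter and Gottlob [1995], with existential witnesses in place of disjunctions, as in [Di Stefano *et al.*, 2025]. The set $\Sigma_{chk}$ consists of the following guarded TGDs, for all $j\le k$, all $l$, and each $f$ in $\vec f$, of arity $r$:

$$\mathsf U(x)\to\exists y\,\mathsf{Mark}_j(y)\qquad \mathsf{Sat},\mathsf U(y)\to\mathsf{Mark}_j(y) \tag{7}$$

$$\mathsf{All}(\vec x)\to\exists y\,\mathsf F_f(x_1,\dots,x_r,y)\qquad \mathsf{Sat},\mathsf{All}(\vec x)\to\mathsf F_f(x_1,\dots,x_{r+1}) \tag{8}$$

$$\mathsf{All}(\vec x),\mathsf{Mark}_1(x_1),\dots,\mathsf{Mark}_k(x_k)\to\mathsf{Hit} \tag{9}$$

$$\mathsf{Hit},\mathsf{All}(\vec x),\gamma_l^*(\vec x)\to\mathsf{Sat} \tag{10}$$

**Proposition 13.** *Let $K$ be a minimal model of $D\cup\Sigma_{base}$ without $\mathsf{Clash}$. Then $K\cup\Sigma_{chk}$ has a minimal model containing $\mathsf{Sat}$ iff $K$ is exact and $A_K\models\Phi$.*

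*Proof.* Let $M$ be a minimal model containing $\mathsf{Sat}$. Suppose that some $\vec a\in U^k$ is not in $\mathsf{All}$. By (7), $M$ contains every $\mathsf{Mark}_j(a_j)$. Delete $\mathsf{Sat}$, $\mathsf{Hit}$ and all other $\mathsf{Mark}$-facts. Every demand keeps a witness, and no full rule of $\Sigma_{chk}$ has a match. This contradicts minimality, so $K$ is exact.

Suppose next that $A_K\not\models\Phi$. Take functions $\vec f$ under which no tuple satisfies any $\gamma_l$. By (8), $M$ includes their graphs. Delete $\mathsf{Sat}$ and all $\mathsf F_f$-facts outside these graphs. Every demand keeps a witness, (9) still holds, and the other full rules have no match. This again contradicts minimality.

Conversely, let $K$ be exact and $A_K\models\Phi$. Add to $K$ the facts $\mathsf{Sat}$, $\mathsf{Hit}$, and all $\mathsf{Mark}_j$- and $\mathsf F_f$-facts over $U$. This is a model. Any submodel has a $\mathsf{Mark}_j$-fact for each $j$, so it contains $\mathsf{Hit}$. It also includes the graph of some function for each $f$, so it contains $\mathsf{Sat}$ by (10). By (7) and (8), it is the whole model. □

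### 5.4 Generating the answers

For each $Q\in\mathcal Q$ of arity $r$ and each $E\in\{\mathsf{Clash},\mathsf{Undesired}\}$, let $\Sigma_{out}$ contain

$$\mathsf{Sat},Q'(\vec x)\to Q(\vec x) \tag{11}$$

$$E,\mathsf U(x_1),\dots,\mathsf U(x_r)\to Q(x_1,\dots,x_r) \tag{12}$$

Rule (12) is the device of [Zhang *et al.*, 2016] for making an unwanted model satisfy every query. Let $\Sigma=\Sigma_{base}\cup\Sigma_{chk}\cup\Sigma_{req}\cup\Sigma_{out}$.

By Lemma 2, the minimal models $I$ of $D\cup\Sigma$ are exactly those obtained as follows. Take a minimal model $K$ of $D\cup\Sigma_{base}$, then a minimal model $M$ of $K\cup\Sigma_{chk}$, then a minimal model $N$ of $M\cup\Sigma_{req}$, and close $N$ under $\Sigma_{out}$.

Let $(D,q)\in O$, and consider any such $I$. If it contains $\mathsf{Clash}$ or $\mathsf{Undesired}$, it contains all $\mathcal Q$-facts over $adom(D)$ and satisfies $q$. Otherwise $\mathsf{Sat}\in M$ by Proposition 5. Then $A_K\models\Phi$ by Proposition 13, and $A_K\models q'$ by Proposition 11. Rule (11) gives $I\models q$.

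Let $(D,q)$ be admissible and not in $O$. Propositions 11 and 12 give an exact $K$ with $A_K\models\Phi$ and $A_K\not\models q'$. Proposition 13 gives $M$ containing $\mathsf{Sat}$, and Proposition 5 gives $N$ without $\mathsf{Undesired}$. The $\mathcal Q$-part of the resulting $I$ is a copy of $K|_{\mathcal Q'}$, so $I\not\models q$. Hence $O=Sem_{\min}(\Sigma,\mathcal D,\mathcal Q)$.

All rules are guarded except (12) and the transitivity of $\mathsf{LT}$. For constant-free queries, the same argument works with the guarded rule $E,\mathsf U(x)\to Q(x,\dots,x)$ in place of (12). This completes the proof of Theorem 6.

## 6 Proof of the well-foundedness theorem

Well-foundedness says that for every model $J$ there is a submodel $I$ such that no instance is a proper submodel of $I$. This is $\Pi^1_3$. For hardness, fix $\Theta=\forall X\exists Y\forall Z\,\theta$ with $\theta$ first-order.

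### 6.1 General idea of the proof

The three quantifiers of $\Theta$ will correspond to a model, a candidate minimal submodel, and a still smaller model. The main difficulty is that *every* model must have a minimal submodel when $\Theta$ is true. This includes models that encode no proper structure, and models already committed to a wrong $Y$.

We therefore use a chain of blocks. In each block, a Prover chooses $Y$ and a Refuter chooses $Z$, and Prover wins whenever the encoding is defective. Some block must carry $\mathsf{Sat}$. If Refuter beats Prover at the first such block, $\mathsf{Sat}$ can be deleted there, and Prover gets a new attempt at the next block. The descent can stop exactly when Prover can win.

Let $\mathcal D=\{\mathsf{Seed}\}$ with $\mathsf{Seed}$ unary, let $\mathcal S=\{\mathsf{Seed},\mathsf{Add},\mathsf{Mul},X\}$, and let

$$\Psi=\neg\mathrm{Std}\vee\exists Y\forall Z\,\theta .$$

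If $\Theta$ is true, $\Psi$ holds in every $\mathcal S$-structure. Otherwise it fails in a countably infinite one in which $\mathsf{Seed}$ is a singleton. Write the $\Sigma^1_2$ sentence $\Psi$ in the form (1), and take $\Sigma_{base}$ and $\gamma_l^*$ as in Section 5.2.

### 6.2 Defining the blocks and the game

Give every atom of $\Sigma_{base}$ and of each $\gamma_l^*$ the same additional first argument $i$, called its *index*. Let $\Sigma_{low}$ consist of the indexed rules of $\Sigma_{base}$ and

$$\begin{aligned}
&\mathsf{Start}\to\exists i\,\mathsf{First}(i) && \mathsf{First}(i)\to\mathsf{Blk}(i)\\
&\mathsf{Blk}(i)\to\exists i'\,\mathsf{Next}(i,i')\quad && \mathsf{Next}(i,i')\to\mathsf{Blk}(i')\\
&\mathsf{Blk}(i)\to\exists x\,\mathsf{Seed}(i,x)
\end{aligned}$$

This set is plain. By Lemma 1, a minimal model $L$ of $\{\mathsf{Start}\}\cup\Sigma_{low}$ has a sequence of *blocks* $b_0,b_1,\dots$, where $b_{n+1}$ is the unique $\mathsf{Next}$-successor of $b_n$. Either the $b_n$ are all distinct, or there are finitely many blocks. For each block $b$, the base facts with index $b$ form, once the index is erased, a minimal model $L_b$ of $\{\mathsf{Seed}(a)\}\cup\Sigma_{base}$ for some $a$. These models can be chosen independently for distinct blocks.

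We now list the set $\Sigma_{game}$. **The body of every rule in (13)–(21) also contains $\mathsf{Blk}(i)$**, which we do not display. Below, $j\le k$, $g$ ranges over $\vec g$, $f$ ranges over $\vec f$, and $r$ is the arity of the function variable.

Prover has the choice rules on the left, with the *option rules* on the right:

$$\mathsf U(i,x)\to\exists t\,\mathsf{Col}_j(i,x,t)\qquad \mathsf{Open}(i),\mathsf U(i,x)\to\mathsf{Col}_j(i,x,x)\wedge\mathsf{Col}_j(i,x,i) \tag{13}$$

$$\mathsf{All}(i,\vec x)\to\exists y\,\mathsf F_g(i,x_1,\dots,x_r,y)\qquad \mathsf{Open}(i),\mathsf{All}(i,\vec x)\to\mathsf F_g(i,x_1,\dots,x_{r+1}) \tag{14}$$

Refuter's choice rules and option rules are:

$$\to\exists\vec x\,\mathsf{Pick}(i,\vec x)\qquad \mathsf{Sat}(i),\mathsf{All}(i,\vec x)\to\mathsf{Pick}(i,\vec x)\qquad \mathsf{Sat}(i)\to\mathsf{Pick}(i,i,\dots,i) \tag{15}$$

$$\mathsf{All}(i,\vec x)\to\exists y\,\mathsf F_f(i,x_1,\dots,x_r,y)\qquad \mathsf{Sat}(i),\mathsf{All}(i,\vec x)\to\mathsf F_f(i,x_1,\dots,x_{r+1}) \tag{16}$$

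The *verdict rules* are:

$$\mathsf{Clash}(i)\to\mathsf{Sat}(i)\qquad \mathsf{Pick}(i,i,\dots,i)\to\mathsf{Sat}(i) \tag{17}$$

$$\mathsf{Col}_j(i,x,x)\to\mathsf{Some}_j(i) \tag{18}$$

$$\mathsf{Some}_1(i),\dots,\mathsf{Some}_k(i),\mathsf{Pick}(i,\vec x),\mathsf{Col}_j(i,x_j,i)\to\mathsf{Sat}(i) \tag{19}$$

$$\mathsf{All}(i,\vec x),\gamma_l^*(i,\vec x)\to\mathsf{Sat}(i) \tag{20}$$

Each match of (13)–(20) concerns a single block. The last two rules connect the blocks:

$$\mathsf{Sat}(i),\mathsf{Next}(i,i')\to\mathsf{Sat}(i')\wedge\mathsf{Open}(i') \tag{21}$$

$$\mathsf{Start}\to\exists i\,\mathsf{Sat}(i) \tag{22}$$

Let $\Sigma_\Theta=\Sigma_{low}\cup\Sigma_{game}$. All its rules are guarded. A *game fact* is a fact over a head symbol of $\Sigma_{game}$. No such symbol occurs in $\Sigma_{low}$.

Fix $L$. It determines the demands of (13)–(16), and each of them belongs to a block $b$. The *options* of such a demand are its witnesses produced by the option rules from $L\cup\{\mathsf{Open}(b),\mathsf{Sat}(b)\}$. Every demand has an option, and every fact so produced is an option of some demand.

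A *move* of a player at $b$ consists of one option for each of that player's demands at $b$. A move $\rho$ of Refuter *beats* a move $\mu$ of Prover if the verdict rules do not derive $\mathsf{Sat}(b)$ from $L\cup\mu\cup\rho$. A move of Prover is *winning* if no move beats it.

**Proposition 14.** *If $\Theta$ is true, Prover has a winning move at every block of every $L$. If $\Theta$ is false, some $L$ has infinitely many blocks and no winning move at any of them.*

*Proof.* Let $\Theta$ be true. Fix a block $b$, and let $U$ be the domain of $A_{L_b}$. If $\mathsf{Clash}\in L_b$, every move wins by (17).

Suppose some $\vec a\in U^k$ is missing from $\mathsf{All}$ in $L_b$. For each $j$, Prover takes $\mathsf{Col}_j(b,a_j,a_j)$, and $\mathsf{Col}_j(b,c,b)$ for all $c\in U\setminus\{a_j\}$. The rest of the move is arbitrary. All facts $\mathsf{Some}_j(b)$ follow. If Refuter picks $(b,\dots,b)$, then (17) applies. Otherwise Refuter picks an $\mathsf{All}$-tuple, which differs from $\vec a$ in some position, and (19) applies.

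In the remaining case $L_b$ is exact. Since $A_{L_b}\models\Psi$, Prover can take the graphs of functions $\vec g$ witnessing (1). Every move of Refuter supplies graphs of functions $\vec f$, and (20) applies.

Now let $\Theta$ be false. Take an infinite structure $A\not\models\Psi$ with singleton $\mathsf{Seed}$ and with a domain $U\subseteq\mathbb N$ whose complement is infinite. Choose distinct blocks outside $U$. By Proposition 12, we can make every $L_b$ exact with $A_{L_b}=A$.

Let $\mu$ be a move of Prover at $b$. It determines functions $\vec g$. Refuter takes the graphs of functions $\vec f$ under which no tuple satisfies any $\gamma_l$, so (20) has no match. If for every $j$ there is $a_j$ with $\mathsf{Col}_j(b,a_j,a_j)\in\mu$, Refuter picks $\vec a$. Since $\mu$ has one witness per demand and $a_j\neq b$, it contains no $\mathsf{Col}_j(b,a_j,b)$. If there is no such $\vec a$, some $\mathsf{Some}_j(b)$ is not derived, and Refuter picks any tuple in $U^k$. Either way, (17) and (19) have no match, so $\mu$ is beaten. □

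### 6.3 Descending through submodels

**Proposition 15.** *If $\Theta$ is false, then $\{\mathsf{Start}\}\cup\Sigma_\Theta$ is not well-founded.*

*Proof.* Take $L$ from Proposition 14. Let $J$ consist of $L$, all options, and the facts $\mathsf{Sat}(b)$, $\mathsf{Open}(b)$ and $\mathsf{Some}_j(b)$ for all blocks $b$ and all $j$. This is a model.

Let $I$ be any submodel. It includes $L$, since $L$ is minimal. By (22), there is a least $m$ with $\mathsf{Sat}(b_m)\in I$. All witnesses in $J$ for Prover's demands are options, so $I$ includes a move $\mu$ of Prover at $b_m$. It includes all of Refuter's options at $b_m$, and hence a move $\rho$ that beats $\mu$.

Among the game facts with index $b_m$, keep only $\mu\cup\rho$ and their consequences under (18). The demands at $b_m$ keep their witnesses, the option rules have no match there, and the verdict rules hold because $\rho$ beats $\mu$. Rule (21) holds by the choice of $m$. Rule (22) holds because $\mathsf{Sat}(b_{m+1})$ remains. We obtain a submodel of $I$ without $\mathsf{Sat}(b_m)$. So $J$ has no minimal submodel. □

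**Proposition 16.** *If $\Theta$ is true, then $\{\mathsf{Start}\}\cup\Sigma_\Theta$ is well-founded.*

*Proof.* Let $J$ be a model. Its witnesses need not be options. By Lemmas 1 and 2, we may assume that $J$ consists of a minimal model $L$ of $\{\mathsf{Start}\}\cup\Sigma_{low}$ and some game facts. Every submodel then includes $L$.

Call a fact *forced* in a model if it belongs to all its submodels. Call a submodel of $J$ *settled* if each of its facts $\mathsf{Sat}(b)$, with $b$ a block, is forced in it.

*Step 1: $J$ has a settled submodel.* If there are finitely many blocks, take a submodel with the fewest facts $\mathsf{Sat}(b)$ for blocks $b$. It is settled.

So assume that the $b_n$ are distinct and that $J$ is not settled. Then some $\mathsf{Sat}(b_m)\in J$ is absent from a submodel $J_1$. Let $c=b_{m+1}$. By (21), $J$ contains $\mathsf{Sat}(c)$ and $\mathsf{Open}(c)$, and hence all options at $c$. By Proposition 14, Prover has a winning move $\mu$ at $c$. Let $J_2$ consist of $L$ and the following game facts:

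- at $b_0,\dots,b_m$, those of $J_1$;
- at $c$, the move $\mu$, its consequences under (18), all of Refuter's options, and $\mathsf{Sat}(c)$;
- at all later blocks, those of $J$.

Then $J_2\subseteq J$. It satisfies (13)–(20) at each block; at $c$, Prover's option rules have no match because $\mathsf{Open}(c)\notin J_2$. It satisfies (21), since $\mathsf{Sat}(b_m)\notin J_2$ and all blocks after $c$ carry $\mathsf{Sat}$ and $\mathsf{Open}$. It satisfies (22) by $\mathsf{Sat}(c)$. So $J_2$ is a submodel.

Every submodel of $J_2$ includes $\mu$, whose facts are the only witnesses for their demands. It also includes some move of Refuter at $c$. As $\mu$ is winning, it contains $\mathsf{Sat}(c)$, and hence $\mathsf{Sat}(b_n)$ for all $n>m$. By (21) in $J_1$, no $\mathsf{Sat}(b_n)$ with $n\le m$ lies in $J_2$. Thus $J_2$ is settled.

*Step 2: a settled model $J'$ has a minimal submodel.* Let $J_0$ be the set of facts forced in $J'$. It includes $L$ and, as an intersection of models, is closed under all full rules. For each demand of (13)–(16) and (22) with no witness in $J_0$, add one witness from $J'$. Close under (18), and call the result $I$. Then $I\subseteq J'$.

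We check that $I$ is a model. Every demand has a witness. Every fact $\mathsf{Open}(b)$ of $I$ is in $J_0$. So is every fact $\mathsf{Sat}(b)$ of $I$ with $b$ a block, because $J'$ is settled. Hence a match in $I$ of an option rule or of (21) is a match in $J_0$, and its conclusion lies in $J_0$. The conclusion of a match of (17), (19) or (20) is a fact $\mathsf{Sat}(b)\in J'$ for a block $b$, so it too lies in $J_0$.

A submodel of $I$ is a submodel of $J'$, so it includes $J_0$. It contains each added witness, since that is the only witness in $I$ for its demand. Finally, it is closed under (18). So it equals $I$. □

Propositions 15 and 16 complete the proof of Theorem 8.

## 7 Related work and discussions

Under classical entailment, TGDs capture the recursively enumerable homomorphism-closed queries [Rudolph and Thomazo, 2015], and those with terminating standard chase capture the decidable ones [Bourgaux *et al.*, 2021]. Whole ontologies were characterized for DEDs by Zhang *et al.* [2016] and for TGDs by Zhang and Jiang [2022]. All these classes are monotone. Theorem 6 is the corresponding characterization for minimal models.

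The level $\Pi^1_2$ is known from circumscription. Schlipf [1987] proved that truth in all countably infinite minimal models of a first-order sentence is $\Pi^1_2$-complete. Theorem 6 reaches this level without negation, disjunction or equality, with every predicate minimized, and it realizes every generic ontology of that complexity. By comparison, disjunctive logic programs with negation and function symbols express exactly $\Pi^1_1$ over Herbrand stable models [Eiter and Gottlob, 1997].

The closest work on rules is that of Alviano *et al.* [2017], on stable models without Skolemization, and that of Di Stefano *et al.* [2025]. The latter prove it undecidable whether *some* minimal model satisfies a concept, for $\mathcal{EL}$ and hence for guarded TGDs. Our markers in (7) and (9) follow their use of saturation to test that a grid closes. Their result does not transfer to certain answers, which remain classical for guarded TGDs. Proposition 5 supplies the step from one to the other.

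Sufficient conditions for the well-foundedness of first-order theories go back to Etherington *et al.* [1985] and Lifschitz [1986]. We know of no earlier determination of its complexity for existential rules. Whether Theorem 8 extends to linear TGDs remains open.

## A Appendix: Detailed proofs

### A.1 Proof of Lemma 1

Each $I_s$ is a model. Since $\Sigma$ is plain, every demand in $I_s$ has exactly one witness in $I_s$. By induction on the stages in which $I_s$ is generated, every submodel contains all its facts. So $I_s$ is minimal.

Given a model $J$, choose $s$ so that every demand in $J$ is assigned a witness in $J$. The same induction gives $I_s\subseteq J$. Hence $D\cup\Sigma$ is well-founded, and $J=I_s$ if $J$ is minimal. □

### A.2 Proof of Lemma 2

For 1, the new instance satisfies $D\cup\Sigma$ because its $\mathcal R$-part is $K$. Any match of a body of $\Gamma$ in it is a match in $J$, and the facts satisfying the head have not been removed.

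For 2, let $I$ be minimal. Then $I|_{\mathcal R}$ is minimal by 1. A model of $I|_{\mathcal R}\cup\Gamma$ included in $I$ also satisfies $D\cup\Sigma$, so it equals $I$. Conversely, assume both conditions, and let $I'$ be a submodel of $I$. The first condition gives $I'|_{\mathcal R}=I|_{\mathcal R}$, and the second then gives $I'=I$. □

### A.3 Proof of Lemma 3

On a domain with at least two elements, every relation has the form $\{\vec x:h(\vec x)=h'(\vec x)\}$. So each relation variable can be replaced by two function variables, giving a sentence $\exists\vec g\,\forall\vec f\,\psi$ that is equivalent on such structures.

There are finitely many one-element $\mathcal S$-structures up to isomorphism. Compute a first-order sentence $\psi_1$ whose models are exactly those among them that satisfy the original sentence. Replace $\psi$ by $\psi_1\vee(\psi\wedge\exists xy\,x\neq y)$.

Skolemizing the negation of this first-order part turns the part itself into $\forall\vec f'\,\exists\vec x\,\chi$, with $\chi$ quantifier-free. Name each compound term by a new existential variable, using one equation per term. Put the remaining function-free formula in disjunctive normal form, and add the equations to each disjunct. Finally, add unused variables until $k$ is large enough. □
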